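\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\R}{{\cal R}}
\newcommand{\N}{{\cal N}}
\newcommand{\A}{{\cal A}}
\newcommand{\C}{{\cal C}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\MWC}{\mathrm{MWC}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\PCR}{\mathrm{PCR}}
\newcommand{\SR}{\mathrm{SR}}

\begin{document}

\title{Kamae-Weiss theorems for collectives, computable randomness and Schnorr randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
By a theorem of Kamae and Weiss, a set of coordinates of positive lower density selects a normal subsequence from every normal sequence if and only if it has entropy zero.
We solve the corresponding problem for five notions of algorithmic randomness and for arbitrary infinite sets of coordinates.
For Church collectives, Mises-Wald-Church collectives, computable randomness and partial computable randomness, an infinite set preserves the notion if and only if it is computable.
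It follows that only the computable oracles are low for any of these four notions.
An infinite set preserves Schnorr randomness if and only if the initial segments of its increasing enumeration are computably traceable when a few entries may be left blank. There are uncountably many such sets.
\end{abstract}

\section{Introduction}
This paper concerns the subsequences that a fixed set of coordinates cuts out of a random sequence.
Von Mises required that a collective remain a collective under every admissible selection, and Church \cite{church40} proposed to admit the computable selections.
Once a notion of randomness is fixed, we can ask the converse question: which sets of coordinates, computable or not, preserve it?

We write \(\Omega\) and \(S\) for the infinite and the finite binary sequences, \(x_1^n\) for \(x_1\cdots x_n\), and \(s\sqsubseteq x\) if \(s\) is a prefix of \(x\).
The set of infinite extensions of \(s\) is \(\Delta(s)\), and \(\lambda\) is the uniform measure on \(\Omega\).
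Suppose that \(y\in\Omega\) has infinitely many ones, at the positions \(\tau(1)<\tau(2)<\cdots\).
Then \(x/y:=x_{\tau(1)}x_{\tau(2)}\cdots\). For \(s\in S\), the string \(s/y\) consists of the bits \(s_{\tau(i)}\) with \(\tau(i)\leq |s|\).
The map \(x\mapsto x/y\) preserves \(\lambda\).

For the set \(\N\) of normal sequences the question was answered by Weiss \cite{weiss71} and Kamae \cite{kamae73}.
\begin{theorem}[KW]
If \(y\) has positive lower density, the following are equivalent:\\
(i) every limit point of the empirical block distributions of \(y\) has entropy zero.\\
(ii) \(\forall x\in\N\ x/y\in\N\).
\end{theorem}

Van Lambalgen \cite{lambalgen87} conjectured an algorithmic version for the set \(\R\) of Martin-L\"of random sequences. In it, (i) is replaced by \(K(y_1^n)/n\to0\), where \(K\) is the prefix complexity.
Takahashi \cite{takahashi11,takahashi12} gave two other analogies, and they are our starting point.
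The first says that if \(y\) is Martin-L\"of random for some computable measure, then \(y\) is computable if and only if \(x/y\) is Martin-L\"of random relative to \(y\) for all \(x\in\R\).
The second concerns complexity rates and also assumes that \(y\) is typical for a computable measure.

The first analogy needs an assumption of this kind.
There is a noncomputable \(y\) that is \emph{low} for Martin-L\"of randomness, which means that every \(x\in\R\) is random relative to \(y\) \cite{KT99}, and such a \(y\) preserves \(\R\), see \cite{kautz}.
For bitwise addition in place of selection, Kuyper and Miller \cite{KM17} showed that \(y\) preserves \(\R\) exactly when it is \(K\)-trivial, i.e., \(K(y_1^n)\leq K(n)+O(1)\).

We prove two KW theorems, assuming only that \(y\) has infinitely many ones.
Theorem~\ref{main} says that for collectives and for (partial) computable randomness, the sets of coordinates that preserve the notion are exactly the computable ones.
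For these notions Takahashi's equivalence therefore holds with no randomness assumption on \(y\) and with no oracle in the conclusion.
Theorem~\ref{schnorr} describes the sets that preserve Schnorr randomness.

The closest earlier result to Theorem~\ref{main} is the theorem of Nies \cite{nies05} that every oracle low for computable randomness is computable.
There the gambler may use the oracle in any way. Here the only use of \(y\) is to delete coordinates.
For partial computable randomness, the results of \cite{nies05} give only that a low oracle is \(K\)-trivial, see also \cite[Sect.~5.1]{MN06}. We show that it is computable (Corollary~\ref{low}).

\section{Results}
A \emph{place selection} is a function \(\varphi:S\to\{0,1\}\). It selects the bit \(z_{i+1}\) from a finite or infinite sequence \(z\) if \(\varphi(z_1^i)=1\).
A sequence \(z\in\Omega\) is a \emph{Church collective} if for every computable \(\varphi\) the selected subsequence is finite or has limiting frequency of ones \(1/2\).
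It is a \emph{Mises-Wald-Church collective} if this holds for every partial computable \(\varphi\) that is defined on all prefixes of \(z\).
We denote these classes by \(\Ch\) and \(\MWC\).

A \emph{martingale} is a function \(M\) from \(S\) to the nonnegative rationals with \(M(s0)+M(s1)=2M(s)\).
A \emph{partial martingale} has a domain that is closed under prefixes and contains \(s0\) if and only if it contains \(s1\), and it satisfies the equation where defined.
It \emph{succeeds} on \(z\) if it is defined and unbounded on the prefixes of \(z\).
The class \(\CR\) of \emph{computably random} sequences consists of those on which no computable martingale succeeds. The class \(\PCR\) is defined in the same way from partial computable martingales.
It is known that
\begin{equation}\label{incl}
\PCR\subset\CR\subset\Ch\quad\text{and}\quad\PCR\subset\MWC\subset\Ch,
\end{equation}
see \cite[Chap.~7]{DH10}. A superscript \(y\) indicates that the selections or martingales may use the oracle \(y\).

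\begin{theorem}\label{main}
Suppose that \(y\) has infinitely many ones, and let \(\A\) be any one of \(\Ch\), \(\MWC\), \(\CR\), \(\PCR\). The following are equivalent:\\
(i) \(y\) is computable.\\
(ii) \(\forall x\in\A\ x/y\in\A^y\).\\
(iii) \(\forall x\in\A\ x/y\in\A\).\\
(iv) \(\forall x\in\PCR\ x/y\in\Ch\).
\end{theorem}
Proof of (i)\(\Rightarrow\)(ii)\(\Rightarrow\)(iii)\(\Rightarrow\)(iv))
Let \(y\) be computable, so that \(\A^y=\A\).
If a (partial) computable martingale \(M\) succeeds on \(x/y\), then \(s\mapsto M(s/y)\) succeeds on \(x\).
The bits that \(\varphi\) selects from \(x/y\) are selected from \(x\) by the function that equals \(\varphi(s/y)\) if \(y_{|s|+1}=1\) and \(0\) otherwise.
This gives (ii). The other two implications follow from \(\A^y\subset\A\) and (\ref{incl}).
\qed

\medskip
For (iv)\(\Rightarrow\)(i) we construct two computable place selections \(\varphi_1\) and \(\varphi_2\), independent of \(y\).
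We show that if \(y\) is not computable, then one of them finds a bias in \(x/y\) for some \(x\in\PCR\).
The first lemma reduces this to a statement on finite strings.

A \emph{condition} is a pair \((\sigma,M)\), where \(\sigma\in S\) and \(M\) is a total computable martingale with \(M(\sigma)<1\). Put
\[T(\sigma,M):=\{\rho\sqsupseteq\sigma\mid M(\rho')<1\text{ whenever }\sigma\sqsubseteq\rho'\sqsubseteq\rho\}.\]
This set is decidable, and each of its elements has a one-bit extension in it.
By Ville's inequality, for every \(a>M(\sigma)\),
\begin{equation}\label{ville}
\lambda\{x\in\Delta(\sigma)\mid \forall u\geq|\sigma|\ M(x_1^u)<a\}>0.
\end{equation}
We say that \(\varphi\) \emph{exposes} \(y\) if for every condition \((\sigma,M)\) and every \(e\geq1\) there are \(\rho\in T(\sigma,M)\) and \(N\geq0\) such that \(\varphi\) selects from \(\rho/y\) at most \(N\) zeros and at least \(e(N+1)\) ones.

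The following proof is the usual diagonalization against sums of martingales. Partial martingales are treated as in \cite{BHKM12,KL10}.

\begin{lemma}\label{generic}
If a computable \(\varphi\) exposes \(y\), then \(x/y\notin\Ch\) for some \(x\in\PCR\).
\end{lemma}
Proof)
List the partial computable martingales as \(D_1,D_2,\ldots\).
Start with the empty string and \(M\equiv1/2\).
At step \(e\) we first replace \(\sigma\) by a string \(\rho\) as in the definition above. Then there are two cases.

If \(D_e\) is undefined at some element of \(T(\sigma,M)\), we replace \(\sigma\) by that element.

Otherwise let \(T^*\) consist of \(T(\sigma,M)\) and the prefixes of \(\sigma\).
Every \(s\in T^*\) has a one-bit extension in \(T^*\), so \(D_e\) is defined at \(s\), \(s0\) and \(s1\).
Let \(D'\) start with the same value as \(D_e\), and put \(D'(sb):=D_e(sb)\) for \(s\in T^*\) and \(D'(sb):=D'(s)\) for \(s\notin T^*\).
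This is a total computable martingale that agrees with \(D_e\) on \(T^*\).
We replace \(M\) by \(M+\varepsilon D'\), with a rational \(\varepsilon>0\) so small that the value at \(\sigma\) stays below \(1\).

None of these changes enlarges \(T(\sigma,M)\).
After step \(e\) we have \(|\sigma|\geq e\), so the strings \(\sigma\) converge to some \(x\in\Omega\).
In the first case \(D_e\) is undefined on a prefix of \(x\). In the second case \(D_e<1/\varepsilon\) on all long prefixes of \(x\).
Hence \(x\in\PCR\).
By the first part of each step, \(\varphi\) selects infinitely many bits from \(x/y\), and the frequency of ones among them has upper limit \(1\).
\qed

\medskip
An \emph{\(m\)-tuple} is a sequence \(\alpha\) of positive integers \(\alpha(1)<\cdots<\alpha(m)\).
We write \(x/\alpha:=x_{\alpha(1)}\cdots x_{\alpha(m)}\), and \(\alpha|j\) for the first \(j\) entries of \(\alpha\).
For sequences of equal length, finite or infinite, let \(d(\alpha,\beta):=\#\{i\mid\alpha(i)\neq\beta(i)\}\).
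A family is \emph{\(c\)-separated} if any two distinct members have distance at least \(c\).
Since \(\max(\alpha(i),\beta(i))\) is strictly increasing in \(i\), each nontrivial equation \(x_{\alpha(i)}=x_{\beta(i)}\) contains a variable that is absent from the earlier ones. Therefore
\begin{equation}\label{coll}
\lambda(x/\alpha=x/\beta)=2^{-d(\alpha,\beta)}.
\end{equation}

We need sets of strings that behave like independent events when they are read along different tuples.
Independent events have been used in this way, to bound the number of candidates that a set of positive measure can avoid, in work on null-additive sets and on lowness \cite{KM17,shelah95,TZ01}.

\begin{lemma}\label{hash}
From rationals \(0<p<1\) and \(\varepsilon>0\) and integers \(r,m'\) one can compute \(m>m'\) and \(H\subset\{0,1\}^m\) with the following property.
For all \(m\)-tuples \(\alpha,\beta\) and every event \(G\) that depends on at most \(r\) coordinates,
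\begin{gather}
|\lambda(G,\ x/\alpha\in H)-p\lambda(G)|\leq\varepsilon,\label{h1}\\
\lambda(G,\ x/\alpha\in H,\ x/\beta\in H)\leq p^2\lambda(G)+p\lambda(G,\ x/\alpha=x/\beta)+\varepsilon.\label{h2}
\end{gather}
\end{lemma}
Proof)
After an order-preserving renaming of coordinates, \(\alpha\), \(\beta\) and \(G\) involve only \(1,\ldots,2m+r\).
So there are at most \(8^{2m+r}2^{2^r}\) cases, and the property is decidable.

Put each string of length \(m\) into \(H\) independently with probability \(p\).
Then \(\lambda(G,\ x/\alpha\in H)\) has mean \(p\lambda(G)\), and the left side of (\ref{h2}) has mean at most \(p^2\lambda(G)+p\lambda(G,\ x/\alpha=x/\beta)\).
Adding or removing one string changes either quantity by at most \(2^{1-m}\).
By the bounded differences inequality \cite{mcdiarmid89}, each of them deviates from its mean by more than \(\varepsilon\) with probability at most \(2\exp(-\varepsilon^22^{m-1})\).
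Hence a suitable \(H\) exists for all large \(m\), and we find one by search.
\qed

\medskip
Solovay showed that there is a computable \(f:\Nb\to\Nb\) with \(K(n)\leq f(n)+O(1)\) for all \(n\) and \(f(n)\leq K(n)+O(1)\) for infinitely many \(n\), see \cite{BD09}.
Let \(p_n:=2^{-f(n)}\), where a constant has been added to \(f\) so that \(\sum_{n\geq1}p_n<1\).
By the coding theorem, a summable lower semicomputable sequence of nonnegative numbers is \(O(2^{-K(n)})\). Hence for every lower semicomputable \(\ell\geq0\),
\begin{equation}\label{solovay}
\sum_np_n\ell(n)<\infty\ \Rightarrow\ \liminf_n\ell(n)<\infty.
\end{equation}

Put \(m_0:=0\). For \(n\geq1\) let \(m_n>m_{n-1}\) and \(H_n\subset\{0,1\}^{m_n}\) be given by Lemma~\ref{hash} with
\[p=p_n,\quad r=m_{n-1}+2n,\quad\varepsilon=8^{-n}\min_{j\leq n}p_j^2.\]
For a finite set \(J\) let \(O_J\) be the event that \(x_i=1\) for all \(i\in J\).
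Let \(\alpha,\alpha'\) be \(m_n\)-tuples, and let \(\beta\) be an \(m_j\)-tuple with \(1\leq j<n\). Then
\begin{align}
|\lambda(O_J,\ x/\alpha\in H_n)-p_n2^{-|J|}|&\leq2^{-n}p_n2^{-|J|}&&(|J|\leq2n),\label{e1}\\
\lambda(O_J,\ x/\beta\in H_j,\ x/\alpha\in H_n)&\leq(1+2^{1-j})p_jp_n2^{-|J|}&&(|J|\leq2j),\label{e2}\\
\lambda(x/\alpha\in H_n,\ x/\alpha'\in H_n)&\leq2p_n^2+p_n2^{-d(\alpha,\alpha')}.\label{e3}
\end{align}
Here (\ref{e1}) follows from (\ref{h1}) with \(G=O_J\).
For (\ref{e2}), apply (\ref{h1}) with \(G=O_J\cap\{x/\beta\in H_j\}\) and then (\ref{e1}) at level \(j\).
The bound (\ref{e3}) follows from (\ref{h2}) and (\ref{coll}).

Let \(H:=\bigcup_nH_n\), and let \(\varphi_1(s)=1\) exactly when \(s=w1^i\) for some \(w\in H\) and \(i\geq0\).
Thus after each prefix in \(H\), \(\varphi_1\) selects bits until it has selected a zero.
The number of zeros it selects from a string is at most the number of proper prefixes of that string in \(H\).

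\begin{lemma}\label{few}
Suppose that \(\varphi_1\) does not expose \(y\).
Then there are constants \(k,n_0,c\) and uniformly decidable sets \(B_n\) of \((m_n+k)\)-tuples, \(n\geq n_0\), such that\\
(a) \(\tau|(m_n+k)\in B_n\) for all \(n\geq n_0\),\\
(b) for infinitely many \(n\), \(B_n\) has no \(c\)-separated subset of size \(c\).
\end{lemma}
Proof)
Let \((\sigma,M)\) and \(e\) witness that \(\varphi_1\) does not expose \(y\).
Let \(T:=T(\sigma,M)\), and let \(P\) be the set of \(x\) with \(x_1^u\in T\) for all \(u\geq|\sigma|\).
By (\ref{ville}), \(\lambda(P)>0\).
Choose \(N\) with \(4/(N+1)<\lambda(P)\), and put \(k:=e(N+1)\) and \(n_0:=k+|\sigma|\). Let
\[E_n:=\{w1^k\mid w\in H_n\text{ has at most }N\text{ proper prefixes in }H\}.\]
Let \(B_n\) be the set of \((m_n+k)\)-tuples \(\alpha\) such that no \(\rho\in T\) of length \(\alpha(m_n+k)\) satisfies \(\rho/\alpha\in E_n\).
These sets are uniformly decidable.
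From a string in \(E_n\), \(\varphi_1\) selects at most \(N\) zeros and at least \(k\) ones, so (a) holds.
By definition,
\begin{equation}\label{avoid}
x\in P,\ \alpha\in B_n\ \Rightarrow\ x/\alpha\notin E_n.
\end{equation}

For \(n\geq n_0\) let \(\ell(n)\) be the largest integer \(\ell\leq1/p_n\) such that \(B_n\) has an \(\ell\)-separated subset of size \(\ell\), and let \(F_n\) be such a subset. Put \(\ell(n):=0\) for \(n<n_0\).
The function \(\ell\) is lower semicomputable, and \(1/p_n\to\infty\).
By (\ref{solovay}), statement (b) will follow if \(\sum_np_n\ell(n)<\infty\).

Suppose that the sum diverges.
Its terms are at most \(1\), so we can choose finite intervals \(I_1<I_2<\cdots\) of integers \(n\geq n_0\) with
\[1\leq w_t:=\sum_{n\in I_t}p_n\ell(n)\leq2.\]
We choose them so far apart that for \(n\in I_t\), the number \(m_n\) exceeds all entries of the tuples in \(F_j\) for \(j\in I_1\cup\cdots\cup I_{t-1}\).
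For \(\alpha\in F_n\) let \(J(\alpha)\) be the set of its last \(k\) entries, and put
\[A_\alpha:=O_{J(\alpha)}\cap\{x/(\alpha|m_n)\in H_n\},\qquad X_t:=\sum_{n\in I_t}\sum_{\alpha\in F_n}1_{A_\alpha}.\]
Sets \(J(\alpha)\) that belong to different intervals are disjoint, and \(\min I_t\geq\max(t,k)\).
Hence (\ref{e1}) and (\ref{e2}) give
\[|{\mathbb E}X_t-2^{-k}w_t|\leq2^{-t},\qquad {\mathbb E}X_sX_t\leq(1+2^{1-s})4^{-k}w_sw_t\quad(s<t).\]
To bound \({\mathbb E}X_t^2\) we drop the events \(O_{J(\alpha)}\).
A diagonal term at level \(n\) is at most \(2p_n\) by (\ref{e1}).
A pair at levels \(j\neq n\) contributes at most \(2p_jp_n\) by (\ref{e2}).
Two distinct members of \(F_n\) differ in at least \(\ell(n)-k\) of their first \(m_n\) entries, so they contribute at most \(2p_n^2+p_n2^{k-\ell(n)}\) by (\ref{e3}).
Since \(\ell2^{-\ell}\leq1\), we obtain
\[{\mathbb E}X_t^2\leq2w_t+2w_t^2+2^kw_t=O(1).\]
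Let \(X:=X_1+\cdots+X_R\) and \(\mu:=2^{-k}(w_1+\cdots+w_R)\), so that \(2^{-k}R\leq\mu\leq R\).
As \(R\to\infty\), the estimates above give \({\mathbb E}X=\mu+O(1)\) and \({\mathbb E}X^2\leq\mu^2+O(R)\).
Thus \({\mathbb E}(X-\mu)^2=O(R)\), and \(\lambda(X<\mu/2)=O(1/R)\).

Next we count the same events, each weighted by the number of earlier prefixes in \(H\):
\[Y:=\sum_{t\leq R}\sum_{n\in I_t}\sum_{\alpha\in F_n}1_{A_\alpha}\cdot\#\{j<n\mid x/(\alpha|m_j)\in H_j\}.\]
The event \(O_{J(\alpha)}\) is independent of \(x/(\alpha|m_n)\).
So by (\ref{e2}) with \(J=\emptyset\), the term for \(\alpha\in F_n\) has mean at most \(2^{-k}\sum_j2p_jp_n\leq2^{1-k}p_n\). Hence \({\mathbb E}Y\leq2\mu\).
By (\ref{avoid}) we have \(Y\geq(N+1)X\) on \(P\). Therefore
\[\lambda(P)\leq\lambda(X<\mu/2)+\lambda(Y\geq(N+1)\mu/2)\leq O(1/R)+\frac4{N+1}.\]
For large \(R\) this contradicts the choice of \(N\).
\qed

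\medskip
We now distinguish whether \(\tau\) has a computable upper bound.
A similar distinction, for Turing degrees, occurs in the study of lowness in \cite{BN03,nies05}.

\begin{lemma}\label{bounded}
If the conclusion of Lemma~\ref{few} holds and \(\tau\leq b\) for a computable function \(b\), then \(y\) is computable.
\end{lemma}
Proof)
Let \(\C\) be the set of strictly increasing functions \(g\leq b\) with \(g|(m_n+k)\in B_n\) for all \(n\geq n_0\).
It is an effectively closed subset of the compact space \(\prod_i\{1,\ldots,b(i)\}\), and it contains \(\tau\) by (a).
A \(c\)-separated subset of \(\C\) of size \(c\) would give one of \(B_n\) for all large \(n\), contrary to (b).
So a maximal \(c\)-separated subset of \(\C\) is finite, and the closed sets \(\{g\in\C\mid d(g,g_0)<c\}\) around its members \(g_0\) cover \(\C\).

Let \(\C_0:=\{g\in\C\mid d(g,\tau)<\infty\}\).
Each of the covering sets lies in \(\C_0\) or is disjoint from it, so \(\C_0\) is open and closed in \(\C\).
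Being nonempty, compact and countable, \(\C_0\) has an isolated point \(g\), which is then isolated in \(\C\).
An isolated point of a computably bounded, effectively closed set is computable.
Since \(\tau\) differs from \(g\) in finitely many places, \(\tau\) and \(y\) are computable.
\qed

\medskip
For the other case let \(v_1,v_2,\ldots\) enumerate the set \(\{v\in S\mid K(v)<|v|/2\}\) computably and without repetition, and put \(t_i:=i+|v_1|+\cdots+|v_i|\).
Let \(\varphi_2(s)=1\) exactly when \(|s|=t_i\) and \(v_i\sqsubseteq s\) for some \(i\).
This place selection is computable. It selects infinitely many bits from \(z\) if and only if infinitely many \(v_i\) are prefixes of \(z\).
Since \(\sum_i2^{-|v_i|}\leq1\), such sequences \(z\) form a null set.

\begin{lemma}\label{unbounded}
If the conclusion of Lemma~\ref{few} holds and \(\tau\) has no computable upper bound, then \(\varphi_2\) exposes \(y\).
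\end{lemma}
Proof)
\emph{Step 1. For every computable \(x\in\Omega\), \(\varphi_2\) selects infinitely many bits from \(x/y\).}
Let \(n\) be as in (b).
Enumerate \(B_n\), and keep a tuple if it has distance at least \(c\) from all tuples kept so far.
Fewer than \(c\) tuples are kept. By (a), one of them, say \(\alpha\), has distance less than \(c\) from \(\tau|(m_n+k)\).
The first \(m_n+k\) bits of \(x/y\) can be computed from \(n\), the number of \(\alpha\) in this list, and the fewer than \(c\) places where they differ from \(x/\alpha\).
So they have complexity \(O(\log m_n)\), for infinitely many \(n\).

\smallskip
Now fix a condition \((\sigma,M)\) and \(e\geq1\).
On extensions of \(\sigma\) we let \(M\) stop betting once it has reached a value \(\geq1\).
This does not change \(T(\sigma,M)\), which now equals \(\{\rho\sqsupseteq\sigma\mid M(\rho)<1\}\).
Fix \(\delta>0\) with \(M(\sigma)<1-\delta\).
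For almost all \(x\), \(\varphi_2\) selects finitely many bits from \(x/y\).
So by (\ref{ville}) there are \(N\) and a set \(A\subset\Delta(\sigma)\) of positive measure such that for every \(x\in A\), \(\varphi_2\) selects at most \(N\) bits from \(x/y\) and \(M(x_1^u)<1-\delta\) for all \(u\geq|\sigma|\).
Put \(k:=e(N+1)\) and \(\eta:=2^{-k}\delta\).

\smallskip
\emph{Step 2. There are \(\rho\sqsupseteq\sigma\) and a number \(\theta<1-\delta\) such that \(\varphi_2\) selects at most \(N\) bits from \(\rho/y\), \(M(\rho)<\theta+\eta\), and \(M\geq\theta\) on all extensions of \(\rho\).}
For \(x\in\Delta(\sigma)\) and \(v\geq u\geq|\sigma|\) let
\[\theta_{u,v}(x):=\min\{M(\rho)\mid\rho\sqsupseteq x_1^u,\ |\rho|=v\}.\]
This is nonincreasing in \(v\). Its limit \(\theta_u(x)\) is the infimum of \(M\) over all extensions of \(x_1^u\), and it is nondecreasing in \(u\).
Let \(a_{u,v}\) and \(a_u\) be the integrals of \(\theta_{u,v}\) and \(\theta_u\) over \(\Delta(\sigma)\).
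The \(a_{u,v}\) are uniformly computable rationals, they decrease to \(a_u\) as \(v\to\infty\), and \(a_u\) increases to some \(a\leq1\).

Fix a rational \(q\) with \(a<q<a+\eta\lambda(A)/2\), and let \(g(u)\) be the least \(v\geq u\) with \(a_{u,v}<q\).
The function \(g\) is defined for all \(u\geq|\sigma|\) and is computable.
For all large \(u\) we have \(a_{u,g(u)}-a_u<\eta\lambda(A)\), and so
\begin{equation}\label{drain}
\theta_{u,g(u)}(x)<\theta_u(x)+\eta\quad\text{for some }x\in A.
\end{equation}
There are infinitely many \(i\) with \(\tau(i+1)>g(\tau(i))\). Otherwise the iterates of an increasing computable majorant of \(g\) would bound \(\tau\).
Take a large such \(i\), put \(u:=\tau(i)\), and take \(x\) as in (\ref{drain}).
Let \(\theta:=\theta_u(x)\), and let \(\rho\) attain the minimum \(\theta_{u,g(u)}(x)\).
Then \(\theta\leq M(x_1^u)<1-\delta\).
Since \(y\) has no ones in \((u,g(u)]\), we have \(\rho/y=x_1^u/y\). This proves Step 2.

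\smallskip
\emph{Step 3.}
Extend \(\rho\) to a computable \(x\in\Omega\) along which \(M\) does not increase after \(\rho\).
By Step 1 there is a least position \(u+1>|\rho|\) such that \(y_{u+1}=1\) and \(\varphi_2(x_1^u/y)=1\).
Replace \(\rho\) by \(x_1^u1\).
This adds a single one to the bits selected from \(\rho/y\).
Since \(M-\theta\) is a nonnegative martingale on the extensions of the original \(\rho\), the value \(M(\rho)-\theta\) at most doubles.

After \(k\) such replacements, \(M(\rho)<\theta+2^k\eta<1\), so \(\rho\in T(\sigma,M)\).
From \(\rho/y\), \(\varphi_2\) now selects at most \(N\) zeros and at least \(e(N+1)\) ones.
\qed

\medskip\noindent
Proof of Theorem~\ref{main}, (iv)\(\Rightarrow\)(i))
By (iv) and Lemma~\ref{generic}, neither \(\varphi_1\) nor \(\varphi_2\) exposes \(y\).
So the conclusion of Lemma~\ref{few} holds, and \(\tau\) has a computable upper bound by Lemma~\ref{unbounded}.
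By Lemma~\ref{bounded}, \(y\) is computable.
\qed

\begin{corollary}\label{low}
If \(\PCR\subset\Ch^y\), then \(y\) is computable.
In particular, for each of the four classes \(\A\) in Theorem~\ref{main}, \(\A^y=\A\) holds only for computable \(y\).
\end{corollary}
Proof)
A noncomputable \(y\) has infinitely many ones, so there is \(x\in\PCR\) with \(x/y\notin\Ch\).
Selection by \(y\) followed by a computable place selection is a \(y\)-computable place selection. Hence \(x\notin\Ch^y\).
The second statement follows from (\ref{incl}) and its relativization.
\qed

\medskip
We turn to the class \(\SR\) of Schnorr random sequences.
A \emph{Schnorr test} is a sequence of uniformly effectively open sets \(U_n\) whose measures are uniformly computable and at most \(2^{-n}\). We have \(x\in\SR\) if \(x\notin\bigcap_nU_n\) for every such test.
Equivalently, whenever \(C_n\) is a computable sequence of clopen sets and \(\sum_n\lambda(C_n)\) is a computable real, \(x\) lies in only finitely many \(C_n\) \cite{DG04,DH10}.

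An \emph{order} is a computable, nondecreasing, unbounded function \(h\) with positive integer values.
A \emph{pattern} of length \(n\) is an element \(\pi\) of \((\Nb\cup\{*\})^n\), and its entries \(*\) are called \emph{blanks}.
We say that \(\tau\) \emph{matches} \(\pi\) if \(\pi(i)\in\{\tau(i),*\}\) for all \(i\leq n\).

\begin{theorem}\label{schnorr}
Suppose that \(y\) has infinitely many ones. The following are equivalent:\\
(i) For every order \(h\) one can compute from \(n\) a list \(\Pi_n\) of at most \(h(n)\) patterns of length \(n\), each with at most \(h(n)\) blanks, such that \(\tau\) matches a member of \(\Pi_n\) for all large \(n\).\\
(ii) \(\forall x\in\SR\ x/y\in\SR\).
\end{theorem}
Proof) (i)\(\Rightarrow\)(ii).
Let \(x/y\) lie in infinitely many of the sets \(C_n\) of a sequence as above.
By inserting empty sets we may assume that \(C_n\) depends only on the first \(n\) bits.
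Compute \(n_1<n_2<\cdots\) with \(\sum_{n\geq n_i}\lambda(C_n)\leq8^{-i}\). Let \(h(n):=i\) for \(n_i\leq n<n_{i+1}\), and \(h(n):=1\) for \(n<n_1\).
Take \(\Pi_n\) from (i), and discard the patterns whose entries other than blanks are not distinct.

Let \(W_n\) be the set of \(x'\in\Omega\) for which there are \(\pi\in\Pi_n\) and \(z\in C_n\) with \(z_i=x'_{\pi(i)}\) whenever \(\pi(i)\neq*\).
These sets form a computable sequence of clopen sets, and \(\lambda(W_n)\leq h(n)2^{h(n)}\lambda(C_n)\).
The terms with \(n_i\leq n<n_{i+1}\) thus add up to at most \(2^{-i}\), so \(\sum_n\lambda(W_n)\) is a computable real.
Since \(x\) lies in infinitely many \(W_n\), we have \(x\notin\SR\).

\smallskip\noindent
(ii)\(\Rightarrow\)(i).
Fix an order \(h\), and put \(b(n):=2n(4^n+1)\).
Apply Lemma~\ref{hash} with \(p=2^{-n}\), \(\varepsilon=8^{-n}\) and \(r=4\) to obtain sets \(Q_n\subset\{0,1\}^{l_n}\), where \(l_n\) is increasing, \(l_n\geq2n\) and \(h(l_n)\geq b(n+1)\). Put
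\[V_j:=\bigcup_{n\geq j}\{x\mid x/(\tau|l_n)\in Q_n\}.\]
The set \(Q_n\) has density at most \(2^{1-n}\) in \(\{0,1\}^{l_n}\). So by (ii), \(\bigcap_jV_j\) contains no Schnorr random sequence.

We claim that there are \(j\) and an effectively closed set \(P\) of positive computable measure with \(\lambda(P\cap V_j)=0\).
Otherwise we could build a decreasing sequence of such sets as follows, starting from \(\Omega\).
At step \(j\), intersect the current set with a cylinder in \(V_j\) that meets it in positive measure, and then remove a sufficiently small component of the \(j\)-th Schnorr test.
Both operations keep the measure computable.
By compactness we would obtain a Schnorr random point of \(\bigcap_jV_j\). This proves the claim.

Compute clopen sets \(P_n\supset P\) with \(\lambda(P_n\setminus P)\leq8^{-n}\).
Call an \(l_n\)-tuple \(\alpha\) a \emph{candidate} if \(\lambda(P_n,\ x/\alpha\in Q_n)\leq8^{-n}\).
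This is decidable, and \(\tau|l_n\) is a candidate for all large \(n\).
Let \(L:=4^n\). We show that for large \(n\) neither of the following exists:
\begin{enumerate}
\item[(A)] a \(2n\)-separated family of \(L\) candidates \(\alpha_1,\ldots,\alpha_L\);
\item[(B)] candidates \(\alpha_0,\alpha_1,\ldots,\alpha_L\) and places \(i_1,\ldots,i_L\) such that, for every \(t\geq1\), \(\alpha_t(i_t)\neq\alpha_0(i_t)\) and \(\alpha_s(i_t)=\alpha_0(i_t)\) for all \(s<t\).
\end{enumerate}

In case (A) put \(G_t:=\Omega\) and \(q:=2^{-n}\).
In case (B) put \(G_t:=\{x_{\alpha_t(i_t)}\neq x_{\alpha_0(i_t)}\}\) and \(q:=2^{-n-1}\).
In case (B), for \(1\leq s<t\) we have \(i_s\neq i_t\), so the coordinate \(\alpha_0(i_t)=\alpha_s(i_t)\) does not occur in \(G_s\).
Hence \(\lambda(G_s\cap G_t)=1/4\). Moreover \(x/\alpha_s\neq x/\alpha_t\) on \(G_t\).
In both cases, by (\ref{coll}), (\ref{h1}) and (\ref{h2}), the events \(A_t:=G_t\cap\{x/\alpha_t\in Q_n\}\) satisfy
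\[|\lambda(A_t)-q|\leq8^{-n},\qquad\lambda(A_s\cap A_t)\leq q^2+2\cdot8^{-n}\quad(s\neq t).\]
For \(X:=L^{-1}\sum_{t=1}^L1_{A_t}\) this gives \({\mathbb E}(X-q)^2=O(8^{-n})\), so \(\lambda(X=0)=O(2^{-n})\). Therefore
\[\lambda(P)\leq\lambda(X=0)+\sum_{t=1}^L\lambda(P_n\cap A_t)=O(2^{-n}),\]
which is false for large \(n\).

Let \(n\) be large, and compute \(u\) such that \(P_n\) depends only on the first \(u\) coordinates.
A candidate remains a candidate when its entries above \(u\) are moved to other positions above \(u\).
As (A) is excluded, every candidate has fewer than \(2n\) such entries.
So \(\tau|l_n\) agrees, outside its last \(2n\) places, with a member of the finite set \(F\) of candidates whose entries are at most \(u+2n\).

Compute a maximal \(2n\)-separated subset of \(F\). It has fewer than \(L\) members.
For each member \(\alpha_0\), consider the places at which it differs from some \(\alpha\in F\) with \(d(\alpha,\alpha_0)<2n\).
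There are at most \(2nL\) of them. Otherwise we could choose \(L\) such tuples \(\alpha\) in succession, each differing from \(\alpha_0\) at a place where the earlier ones do not, and we would have (B).
Replace the entries of \(\alpha_0\) at these places and at the last \(2n\) places by blanks.

We have computed at most \(b(n)\) patterns of length \(l_n\), each with at most \(b(n)\) blanks, and \(\tau\) matches one of them.
For \(l_{n-1}<t\leq l_n\) let \(\Pi_t\) consist of their initial segments of length \(t\). Here \(b(n)\leq h(l_{n-1})\leq h(t)\).
For the finitely many remaining \(t\) let \(\Pi_t\) be empty.
\qed

\begin{example}
Let \(y_i=\lfloor(i+1)\xi\rfloor-\lfloor i\xi\rfloor\) with \(\xi\in(0,1)\) irrational.
This Sturmian sequence preserves normality for every \(\xi\). By Theorem~\ref{main}, it preserves collectives exactly when \(\xi\) is computable.
\end{example}

\begin{example}\label{dense}
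Let \(Z\) be the complement of a dense simple set \cite{martin63}. That is, \(Z\) is infinite, its complement is recursively enumerable, and its increasing enumeration eventually exceeds every computable function.
For an order \(h\) and all large \(n\), the set \(Z\cap[1,n]\) has at most \(h(n)\) elements, and by enumerating the complement we can compute a superset of at most that size.
Hence (i) of Theorem~\ref{schnorr} holds, with a single pattern, whenever \(\tau\) agrees with a computable function outside \(Z\).

Take \(\tau(i)=2i\) for \(i\notin Z\) and \(\tau(i)\in\{2i-1,2i\}\) for \(i\in Z\).
This gives uncountably many sequences of density \(1/2\) that preserve \(\SR\).
All but countably many of them are noncomputable, and these preserve none of the four classes in Theorem~\ref{main}.
\end{example}

\section{Discussion}
The two converse implications begin in the same way.
If \(y\) preserves randomness, then a set of positive measure avoids a sequence of tests read along \(y\), and by Lemma~\ref{hash} it can avoid them along only a few essentially different tuples.
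In Theorem~\ref{schnorr} the tests must have computable total measure, so the number of tuples may grow slowly.
A place selection is not restricted in this way. Solovay's function then bounds the number by a constant infinitely often.

Theorem~\ref{main} is false for \(\R\), by the example in the introduction, and we do not treat that class here.
Our proof uses that the sets \(T(\sigma,M)\) are decidable and that each of their elements extends to a random sequence.
The corresponding sets for Martin-L\"of randomness are only co-enumerable.

The blanks in Theorem~\ref{schnorr} cannot be omitted.
They reflect that an unknown entry of \(\tau\) leaves only one bit of \(x/y\) undetermined, however many values the entry may take.
With \(Z\) as in Example~\ref{dense}, let \(\tau(i)=2^i\) for \(i\notin Z\), and choose \(\tau(i)\) uniformly at random in \([2^i,2^{i+1})\) for \(i\in Z\).
The resulting \(y\) always preserves \(\SR\).
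A given list of at most \(i\) numbers contains \(\tau(i)\), \(i\in Z\), with probability at most \(i2^{-i}\). So almost surely no computable sequence of such lists contains \(\tau(i)\) for all large \(i\).

Finally, like the KW theorem, our results concern selections that depend only on coordinates.
Theorem~\ref{main} does not extend to arbitrary place selections.
For example, let \(\varphi\) select every bit except the one after a prefix \(0^n\) with \(n\) in a fixed noncomputable set.
It deletes only finitely many bits from each collective, so it preserves all four classes although it is not computable.

\end{document}
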